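\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{Free Obata rigidity from a one-sided Poincar\'e inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the free Obata theorem of Diez (2026). Let $X=(X_1,\ldots,X_n)$ be a self-adjoint tuple with Lipschitz conjugate variables, satisfying the curvature condition $CD(1,\infty)$. The theorem says that a non-zero centered self-adjoint element $f$ whose variance equals its free Dirichlet energy is affine in $X$, is semicircular, and generates a freely complemented subalgebra of $W^*(X)$.

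We show that, under the same assumptions on $X$, the variance is already bounded by the energy of the partial traces $(\id\otimes\tau)\bar\partial_jf$. Equality therefore confines each $\bar\partial_jf$ to one tensor leg, and self-adjointness makes it a scalar. The inequality is proved by testing the curvature condition on the commutators of the generators with a single spectral projection. No Bochner formula and no second-order derivative is needed.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Classical Rigidity of the Spectral Gap}

A positive lower bound on curvature gives a lower bound on the spectral gap, and the spaces that attain it have a very special form. By Obata's theorem \cite{Obata}, a closed $n$-manifold with $\mathrm{Ric}\ge(n-1)g$ and first positive eigenvalue $n$ is the unit sphere. In the dimension-free theory of Bakry and \'Emery, the model space is the Gaussian line.

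\begin{theorem}[Cheng--Zhou \cite{CZ}]\label{thm:CZ}
Consider a complete connected Riemannian manifold with a smooth probability measure $e^{-V}d\mathrm{vol}$ such that $\mathrm{Ric}+\nabla^2V\ge g$. If the weighted Laplacian has eigenvalue $1$, then the space is isometric, with its measure, to the product of the standard Gaussian line and another weighted manifold.
\end{theorem}

Gigli, Ketterer, Kuwada and Ohta \cite{GKKO} extended this to $\mathrm{RCD}(1,\infty)$ spaces. The underlying argument is of second order: Bochner's formula shows that the Hessian of the eigenfunction vanishes.

\subsection{The Free Setting}

In Voiculescu's free differential calculus \cite{V}, the gradient is replaced by the free difference quotients $\partial_j$, and $\nabla V$ by the conjugate variables $\xi_j$. A free Poincar\'e inequality bounds the variance of $f$ by a multiple of the energy $\E(f)=\sum_j\|\bar\partial_jf\|_2^2$. Voiculescu proved one for every bounded tuple, with a constant depending on the operator norms (see \cite{Dab10}). For a standard semicircular family the best constant is $1$ \cite{Biane}.

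Dabrowski \cite{Dab14} introduced \emph{Lipschitz conjugate variables}, for which the Jacobian $\mathscr J\xi$ is a bounded operator. Diez \cite{Diez} took the inequality $\mathscr J\xi\ge1$ as the free version of $CD(1,\infty)$. He showed that it gives a Poincar\'e inequality with constant $1$ \cite[Theorem~2.20]{Diez}, and that equality forces a semicircular variable to split off freely \cite[Theorem~3.15]{Diez}. This counterpart of Theorem~\ref{thm:CZ} is the \emph{free Obata theorem}.

\subsection{Earlier Approaches to Free Poincar\'e Inequalities}

The proof in \cite{Diez} follows the classical route. Its main input is Dabrowski's almost-commutation formula \cite{Dab14}, which relates $\bar\partial$, the Laplacian $\Delta=\partial^*\bar\partial$ and its tensor extension on $\Dom(\Delta^{3/2})$. This formula yields a Brascamp--Lieb inequality and a Bochner identity. A resolvent approximation places an extremizer in a second-order Sobolev domain, where its second derivatives are seen to vanish. A slicing argument and Voiculescu's Poincar\'e inequality then show that it is affine.

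The sequel \cite{Diez2} develops the Bochner method further and proves that $\Delta$ has compact resolvent under positive curvature. For the splitting it appeals to \cite{Diez}. Chandra, Gordina and Peev \cite{CGP} obtain functional inequalities for polynomial potentials from a free $\Gamma_2$-calculus, under additional analytic assumptions. A Ricci condition for free difference quotients is also the subject of the preprint \cite{Ricci}, whose text we have not consulted.

Our main tool, the operators $(\id\otimes\tau)\partial_j$, has a long history. They occur in Voiculescu's formula for $\partial_j^*$ \cite[Proposition~4.1]{V} and in the study of dual systems by Shlyakhtenko \cite{Shl} and Dabrowski \cite{Dab10}. In \cite{Diez2} they are combined with the Bochner formula to prove a free KLS bound. For a standard semicircular family they are annihilation operators on the full Fock space. Inequality \eqref{eq:intro} below is then a known identity, which is a form of the Clark--Ocone formula of Biane and Speicher \cite{BS}; see also C\'ebron \cite{Cebron}.

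\subsection{Outline of the Results}

We prove the free Obata theorem under its original hypotheses (Theorem~\ref{thm:obata}), together with its version for several extremal directions (Corollary~\ref{cor:multi}). Both follow from Theorem~\ref{thm:one-sided}: if $X$ has Lipschitz conjugate variables and satisfies $CD(1,\infty)$, then
\begin{equation}\label{eq:intro}
\|f-\tau(f)1\|_2^2\le\sum_{j=1}^n\|(\id\otimes\tau)\bar\partial_jf\|_2^2,
\qquad f\in\Dom(\bar\partial).
\end{equation}
The right-hand side measures only the components of the $\bar\partial_jf$ in $L^2(M)\otimes1$. If the variance equals the full energy, then $\bar\partial_jf\in L^2(M)\otimes1$. If moreover $f=f^*$, then also $\bar\partial_jf\in1\otimes L^2(M)$, so $\bar\partial_jf$ is a scalar. This observation replaces the second-order analysis of extremizers.

To prove \eqref{eq:intro}, let $A$ be the positive operator on centered vectors associated with its right-hand side. By the Leibniz rule, a spectral projection of $A$ commutes with each $X_j$ up to an operator of rank at most two. For the projection onto $[0,1)$, the curvature condition forces these commutators to vanish, and then the projection itself is zero.

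The proof uses no result of \cite{Diez} or \cite{Dab14}. Beyond basic von Neumann algebra theory, it needs only the spectral theorem and the free moment--cumulant formula. As a by-product, under the same hypotheses, the deficit in the Poincar\'e inequality controls the distance to affine functions (Corollary~\ref{cor:stab}).

\section{Preliminaries}

\subsection{Tracial von Neumann algebras}

Let $M=W^*(X_1,\ldots,X_n)$ carry a faithful normal tracial state $\tau$. As in \cite{Diez}, the $X_j$ are bounded, self-adjoint and algebraically free. Put $M_0=\C\langle X_1,\ldots,X_n\rangle$ and $X_j^\circ=X_j-\tau(X_j)1$. The algebra $M$ acts by left multiplication on $L^2(M)$, whose inner product is $\langle x,y\rangle=\tau(y^*x)$. The trace and the involution extend to $L^2(M)$, and we set $L^2_0(M)=L^2(M)\ominus\C1$. Where confusion with an operator product is possible, we write $Q(x)$ for the value of an operator $Q$ at a vector $x$.

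The product of $M\bar\otimes M^{op}$, and its left action on $L^2(M\bar\otimes M^{op})$, are denoted by $\sharp$. Thus $(a\otimes b)\sharp(x\otimes y)=ax\otimes yb$. We identify $L^2(M\bar\otimes M^{op})$ with the Hilbert--Schmidt operators on $L^2(M)$, the tensor $a\otimes b$ acting as $x\mapsto\tau(bx)a$. The operator adjoint becomes $(a\otimes b)^\dagger=b^*\otimes a^*$. Checking on simple tensors, one finds
\begin{equation}\label{eq:HS}
(a\otimes b)\sharp W=aWb,\qquad
\langle W,a\otimes b^*\rangle=\langle W(b),a\rangle,\qquad
(\id\otimes\tau)W=W(1)
\end{equation}
for $a,b\in M$ and every Hilbert--Schmidt operator $W$.

We use two standard facts from spectral theory. If $T$ is closed and densely defined, then $A=T^*T$ is positive and self-adjoint, and $\|Tx\|=\|A^{1/2}x\|$ on $\Dom(T)=\Dom(A^{1/2})$. If $B$ is bounded and $BA\subset AB$, then $B$ commutes with $(1+A)^{-1}$, and hence with every spectral projection of $A$.

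\subsection{Free difference quotients and their partial traces}

\begin{definition}[Voiculescu \cite{V}]
The \emph{free difference quotients} are the linear maps $\partial_j:M_0\to M_0\otimes M_0^{op}$ given on monomials by $\partial_jp=\sum_{p=aX_jb}a\otimes b$. The \emph{conjugate variables}, when they exist, are the vectors $\xi_j\in L^2(M)$ such that
\begin{equation}\label{eq:conj}
\langle p,\xi_j\rangle=(\tau\otimes\tau)(\partial_jp),\qquad p\in M_0.
\end{equation}
\end{definition}

In terms of operators on $L^2(M)$, we have
\[
\partial_j(pq)=(\partial_jp)q+p(\partial_jq),\qquad \partial_j(p^*)=(\partial_jp)^\dagger.
\]
By the second identity, $\xi_j^*$ also satisfies \eqref{eq:conj}, so $\xi_j^*=\xi_j$. Taking $p=1$ in \eqref{eq:conj} shows that $\xi_j$ is centered.

Assume that the conjugate variables exist, and put $T_jp=(\id\otimes\tau)\partial_jp$. Applying \eqref{eq:conj} to $q^*p$ gives a special case of Voiculescu's adjoint formula:
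\[
\langle p,q\xi_j\rangle=\langle T_jp,q\rangle+\langle p,T_jq\rangle,\qquad p,q\in M_0.
\]
Hence the map $p\mapsto(T_1p,\ldots,T_np)$, restricted to centered polynomials, has an adjoint defined on the dense subspace $M_0^n$. It is therefore closable. We denote its closure by
\[
T:\Dom(T)\subset L^2_0(M)\longrightarrow L^2(M)^n,
\]
and we set $A=T^*T$, a positive self-adjoint operator on $L^2_0(M)$.

\begin{lemma}\label{lem:A}
Assume that the conjugate variables exist.
\begin{enumerate}
\item For every $k$, we have $X_k^\circ\in\Dom(A)$ and $A(X_k^\circ)=\xi_k$.
\item Let $Q$ be a spectral projection of $A$, extended to $L^2(M)$ by $Q(1)=0$, and let $v_k=Q(X_k^\circ)$. Then
\[
[Q,X_k]=v_k\otimes1-1\otimes v_k^*.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $e_k\in L^2(M)^n$ have $1$ in position $k$ and $0$ elsewhere. Then $T(X_k^\circ)=e_k$, and \eqref{eq:conj} says that $T^*e_k=\xi_k$.

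(2) Let $B_k$ be the compression of $X_k$ to $L^2_0(M)$, that is, $B_kh=X_kh-\tau(X_kh)1$. It is bounded and self-adjoint. For a centered polynomial $p$, the Leibniz rule gives
\[
T_j(B_kp)=\delta_{jk}\tau(p)1+X_kT_jp=X_kT_jp.
\]
Passing to the closure, $X_kT\subset TB_k$, where $X_k$ acts diagonally on $L^2(M)^n$. Taking adjoints, $B_kT^*\subset T^*X_k$. Therefore $B_kA\subset T^*X_kT\subset AB_k$, and $B_k$ commutes with $Q$.

On $L^2(M)=L^2_0(M)\oplus\C1$ we have the block decomposition
\[
X_k=\big(B_k\oplus\tau(X_k)\big)+X_k^\circ\otimes1+1\otimes X_k^\circ.
\]
The commutators of $Q$ with these three terms are $0$, $v_k\otimes1$ and $-1\otimes v_k^*$, respectively.
\end{proof}

\subsection{Lipschitz Conjugate Variables and a One-Sided Poincar\'e Inequality}

\begin{definition}[Dabrowski \cite{Dab14}, Diez \cite{Diez}]
The tuple $X$ has \emph{Lipschitz conjugate variables} if the gradient $\partial=(\partial_1,\ldots,\partial_n)$ is closable in $L^2$, the conjugate variables exist and lie in the domain of its closure $\bar\partial=(\bar\partial_1,\ldots,\bar\partial_n)$, and
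\[
\mathscr J\xi:=(\bar\partial_k\xi_j)_{j,k=1}^n\in M_n(M\bar\otimes M^{op}).
\]
It then satisfies $CD(c,\infty)$ if $\mathscr J\xi\ge c\,(1\otimes1)\otimes I_n$ in this algebra.
\end{definition}

The energy $\E(f)=\sum_j\|\bar\partial_jf\|_2^2$ is defined on $\Dom(\bar\partial)=\Dom(\Delta^{1/2})$, where $\Delta=\partial^*\bar\partial$. The involution is isometric on $M_0$ for the graph norm. Hence it preserves $\Dom(\bar\partial)$, and $\bar\partial_j(f^*)=(\bar\partial_jf)^\dagger$. Taking real parts, we also see that each self-adjoint element of $\Dom(\bar\partial)$ is a graph-norm limit of self-adjoint polynomials.

Curvature enters only through the next lemma. It expresses the monotonicity
$\sum_j\langle[Q,\xi_j],[Q,X_j]\rangle\ge c\sum_j\|[Q,X_j]\|_2^2$,
a commutator form of the kind of convexity used by Guionnet and Shlyakhtenko \cite{GS}. The proof starts from the chain rule for commutators. Applied to the projection onto $\C1$, the same rule underlies Voiculescu's Poincar\'e inequality (see \cite{Dab10}).

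\begin{lemma}\label{lem:mono}
Assume that $X$ has Lipschitz conjugate variables and satisfies $CD(c,\infty)$. With $Q$ and $v_k$ as in Lemma~\ref{lem:A},
\[
\sum_{j=1}^n\Re\langle Q(\xi_j),v_j\rangle\ge c\sum_{j=1}^n\|v_j\|_2^2.
\]
\end{lemma}

\begin{proof}
Put $W_k=[Q,X_k]=v_k\otimes1-1\otimes v_k^*$. Since $v_k$ is centered, $\|W_k\|_2^2=2\|v_k\|_2^2$. The Leibniz rule and \eqref{eq:HS} give
\[
[Q,p]=\sum_k\partial_kp\,\sharp\,W_k,\qquad p\in M_0.
\]
If $p=p^*$, this operator is skew-adjoint and sends $1$ to $Q(p)$. So for $b\in M$, again by \eqref{eq:HS},
\begin{equation}\label{eq:test}
\begin{split}
\sum_k\big\langle\partial_kp\,\sharp\,W_k,\ b\otimes1-1\otimes b^*\big\rangle
&=\langle[Q,p](1),b\rangle-\langle[Q,p](b),1\rangle\\
&=2\,\Re\langle Q(p),b\rangle.
\end{split}
\end{equation}

We take two limits in the outer terms of \eqref{eq:test}. First fix $b$ and let $p\to\xi_j$ in the graph norm, through self-adjoint polynomials. The left-hand side converges because
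\[
|\langle R\sharp W_k,Z\rangle|=|\langle W_k,R^*\sharp Z\rangle|
\le\|W_k\|_2\,\|R\|_2\,\|Z\|_{M\bar\otimes M^{op}}
\]
for $R,Z\in M\bar\otimes M^{op}$, and in particular for $R=\partial_kp-\bar\partial_k\xi_j$. Next let $b\to v_j$ in $L^2(M)$. This is allowed because $\bar\partial_k\xi_j$ is bounded, so that $\bar\partial_k\xi_j\sharp W_k$ lies in $L^2$. Summing over $j$ and using $CD(c,\infty)$, we obtain
\[
2\sum_j\Re\langle Q(\xi_j),v_j\rangle
=\sum_{j,k}\langle\bar\partial_k\xi_j\,\sharp\,W_k,W_j\rangle
\ge c\sum_j\|W_j\|_2^2=2c\sum_j\|v_j\|_2^2.\qedhere
\]
\end{proof}

\begin{theorem}[One-sided free Poincar\'e inequality]\label{thm:one-sided}
Assume that $X$ has Lipschitz conjugate variables and satisfies $CD(c,\infty)$ with $c>0$. Then $A\ge c$, and every centered $f\in\Dom(\bar\partial)$ satisfies
\begin{equation}\label{eq:one-sided}
c\,\|f\|_2^2\le\sum_{j=1}^n\|(\id\otimes\tau)\bar\partial_jf\|_2^2\le\E(f).
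\end{equation}
\end{theorem}

\begin{proof}
Take $Q=\mathbf 1_{[0,c)}(A)$. By Lemma~\ref{lem:A}(1), $Q(\xi_j)=QA(X_j^\circ)=Av_j$. Lemma~\ref{lem:mono} thus reads
\[
\sum_j\langle(c-A)v_j,v_j\rangle\le0.
\]
The spectral measure of each $v_j$ is carried by $[0,c)$, where the function $t\mapsto c-t$ is strictly positive. Hence every $v_j$ is zero. By Lemma~\ref{lem:A}(2), $Q$ commutes with $M_0$. So $Q(p)=p\,Q(1)=0$ for all $p\in M_0$, and $Q=0$ by density. This proves $A\ge c$.

A centered $f\in\Dom(\bar\partial)$ is a graph-norm limit of centered polynomials. It therefore lies in $\Dom(T)$, with $Tf=((\id\otimes\tau)\bar\partial_jf)_j$. The first inequality in \eqref{eq:one-sided} now follows from $\|Tf\|_2=\|A^{1/2}f\|_2$. The second holds because $W\mapsto((\id\otimes\tau)W)\otimes1$ is the orthogonal projection onto $L^2(M)\otimes1$.
\end{proof}

\section{The free Obata rigidity principle}

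We first read off the equality case of \eqref{eq:one-sided}.

\begin{proposition}[Affine rigidity]\label{prop:affine}
Assume that $X$ has Lipschitz conjugate variables and satisfies $CD(1,\infty)$. Let $f\in\Dom(\bar\partial)$ be centered and self-adjoint, with $\|f\|_2^2=\E(f)$. Then there is $u\in\R^n$, of Euclidean norm $|u|=\|f\|_2$, such that
\[
f=\sum_{j=1}^nu_jX_j^\circ=\sum_{j=1}^nu_j\xi_j.
\]
\end{proposition}

\begin{proof}
Both inequalities in \eqref{eq:one-sided} are equalities. The second one gives $\bar\partial_jf=a_j\otimes1$ for some $a_j\in L^2(M)$. Since $f=f^*$,
\[
a_j\otimes1=(a_j\otimes1)^\dagger=1\otimes a_j^*.
\]
Applying $\id\otimes\tau$ gives $a_j=\overline{\tau(a_j)}\,1$, so $a_j=u_j1$ with $u_j\in\R$. In particular $|u|^2=\E(f)=\|f\|_2^2$. The centered element $f-\sum_ju_jX_j^\circ$ has zero energy, so it vanishes by \eqref{eq:one-sided}.

By Lemma~\ref{lem:A}(1), it follows that $f\in\Dom(A)$ and $Af=\sum_ju_j\xi_j$. Finally, $A-1\ge0$ and $\langle(A-1)f,f\rangle=\|Tf\|_2^2-\|f\|_2^2=0$. Hence $Af=f$.
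\end{proof}

The passage to freeness is the well-known Schwinger--Dyson characterization of a free semicircular variable (compare \cite{V}). We include the argument.

\begin{lemma}\label{lem:SD}
Let $Y_1,\ldots,Y_n$ be self-adjoint generators of $(M,\tau)$, and let $N=W^*(Y_2,\ldots,Y_n)$. Suppose that, for all $m\ge0$ and all indices $i_1,\ldots,i_m$,
\begin{equation}\label{eq:SD}
\tau(Y_1Y_{i_1}\cdots Y_{i_m})
=\sum_{k:\,i_k=1}\tau(Y_{i_1}\cdots Y_{i_{k-1}})\,\tau(Y_{i_{k+1}}\cdots Y_{i_m}).
\end{equation}
Then $Y_1$ is a standard semicircular variable free from $N$, and
\[
(M,\tau)\cong L^\infty([-2,2],\mu_{\mathrm{sc}})*(N,\tau|_N).
\]
\end{lemma}

\begin{proof}
By traciality, a word containing $Y_1$ can be rotated so that it begins with $Y_1$. Then \eqref{eq:SD} expresses its trace through traces of shorter words. By induction, \eqref{eq:SD} and the moments of $(Y_2,\ldots,Y_n)$ determine all moments of $(Y_1,\ldots,Y_n)$.

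Now let $S$ be the standard semicircular generator of the first factor in the tracial free product $L^\infty([-2,2],\mu_{\mathrm{sc}})*N$. A moment is the sum, over non-crossing partitions, of the products of the free cumulants of the blocks, and mixed cumulants of free variables vanish \cite[Lecture~11]{NS}. Thus the only non-zero cumulant of $(S,Y_2,\ldots,Y_n)$ involving $S$ is $\kappa_2(S,S)=1$. In a word beginning with $S$, the first letter must therefore be paired with a later $S$. The letters inside and outside this pair are partitioned independently, which gives \eqref{eq:SD} for $(S,Y_2,\ldots,Y_n)$.

The two tuples consequently have the same moments. Matching their entries defines a trace-preserving isomorphism of the von Neumann algebras they generate.
\end{proof}

We can now state and prove the main theorem and its higher-rank form.

\begin{theorem}[Free Obata rigidity; Diez {\cite[Theorem~3.15]{Diez}}]\label{thm:obata}
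Assume that $X$ has Lipschitz conjugate variables and satisfies $CD(1,\infty)$. Let $f\in\Dom(\Delta^{1/2})$ be non-zero, centered and self-adjoint, with $\|f\|_2^2=\E(f)$. Then $f=\|f\|_2\sum_ju_jX_j^\circ$ for a unit vector $u\in\R^n$. For any $U\in O(n)$ with first row $u$, the variables $Y_i=\sum_jU_{ij}X_j^\circ$ have the following properties:
\begin{enumerate}
\item $Y_1=f/\|f\|_2$;
\item $Y_1$ is a standard semicircular variable;
\item $Y_1$ is free from $N=W^*(Y_2,\ldots,Y_n)$;
\item $M=W^*(Y_1,\ldots,Y_n)$;
\item there are trace-preserving isomorphisms
\[
M\cong W^*(Y_1)*N\cong L^\infty([-2,2],\mu_{\mathrm{sc}})*N.
\]
\end{enumerate}
In particular, $N$ is a free complement of $W^*(Y_1)$ in $M$.
\end{theorem}

\begin{corollary}[compare {\cite[Corollary~3.17]{Diez}} and {\cite[Corollary~5.4]{Diez2}}]\label{cor:multi}
Assume that $X$ has Lipschitz conjugate variables and satisfies $CD(1,\infty)$. Then $E_1=\ker(\Delta-\id)$ has dimension $r\le n$ and has a self-adjoint orthonormal basis. For any such basis $f_1,\ldots,f_r$, there is $U\in O(n)$ such that the variables $Y_i=\sum_jU_{ij}X_j^\circ$ satisfy $Y_k=f_k$ for $k\le r$. These $r$ variables form a free standard semicircular family, which is free from $(Y_{r+1},\ldots,Y_n)$. Hence there is a trace-preserving isomorphism
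\[
M\cong L(\mathbb F_r)*W^*(Y_{r+1},\ldots,Y_n).
\]
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:obata}]
Proposition~\ref{prop:affine}, applied to $f/\|f\|_2$, gives the unit vector $u$, item (1), and the identity $Y_1=\sum_ju_j\xi_j$. Item (4) holds because $U$ is invertible.

Consider the derivation $\partial_u=\sum_ju_j\partial_j$. The rows of $U$ are orthonormal, so $\partial_uY_i=\delta_{1i}\,1\otimes1$. By \eqref{eq:conj},
\[
\tau(Y_1p)=(\tau\otimes\tau)(\partial_up),\qquad p\in M_0.
\]
For $p=Y_{i_1}\cdots Y_{i_m}$ this is \eqref{eq:SD}. Lemma~\ref{lem:SD} gives (2), (3) and (5).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:multi}]
Every $f\in E_1$ satisfies $\tau(f)=\langle\bar\partial f,\partial1\rangle=0$ and $\E(f)=\|f\|_2^2$. The involution preserves the form $\E$, so it commutes with $\Delta$. Thus $E_1$ is the complexification of its self-adjoint part, on which the inner product is real. By Proposition~\ref{prop:affine}, the map $f\mapsto u$ is a linear isometry from this real Hilbert space into $\R^n$. This proves the first assertion, and shows that the coefficient vectors of $f_1,\ldots,f_r$ are the first $r$ rows of some $U\in O(n)$.

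For $k\le r$, apply Theorem~\ref{thm:obata} to $f_k$, after moving row $k$ of $U$ to the top. We find that $Y_k$ is standard semicircular and free from the algebra generated by the other $Y_i$. In particular,
\[
W^*(Y_k,\ldots,Y_n)=W^*(Y_k)*W^*(Y_{k+1},\ldots,Y_n).
\]
Iterate over $k=1,\ldots,r$, and use $W^*(Y_k)\cong L(\mathbb Z)$.
\end{proof}

The next consequence is not needed for rigidity. It is a quantitative form of the statement that extremizers are affine. Its first inequality is a free counterpart of a lemma of Cordero-Erausquin, Fradelizi and Maurey \cite[Lemma~2]{CFM}.

\begin{corollary}\label{cor:stab}
Assume that $X$ has Lipschitz conjugate variables and satisfies $CD(1,\infty)$. For centered $f\in\Dom(\bar\partial)$, put $u_j=(\tau\otimes\tau)(\bar\partial_jf)$ and $g=f-\sum_ju_jX_j^\circ$. Then
\[
\|g\|_2^2\le\tfrac12\,\E(g)\le\E(f)-\|f\|_2^2.
\]
\end{corollary}

\begin{proof}
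The orthogonal projections $P_1$ onto $L^2(M)\otimes1$ and $P_2$ onto $1\otimes L^2(M^{op})$ commute, so $P_1+P_2\le1+P_1P_2$. Adding \eqref{eq:one-sided} for $f$ and for $f^*$ gives
\[
2\|f\|_2^2\le\sum_j\big(\|P_1\bar\partial_jf\|_2^2+\|P_2\bar\partial_jf\|_2^2\big)\le\E(f)+|u|^2.
\]
Since $\E(g)=\E(f)-|u|^2$, this is the second inequality. The same estimate applied to $g$, for which $(\tau\otimes\tau)(\bar\partial_jg)=0$, is the first.
\end{proof}

Both inequalities are equalities for $f=X_1^2-1$ when $X$ is a free standard semicircular family.

\section{Open questions}

\subsection{Unbounded Jacobians}
Lemma~\ref{lem:A} needs only the existence of conjugate variables. Boundedness of $\mathscr J\xi$ is used only in Lemma~\ref{lem:mono}, to apply the Jacobian to the commutators $W_k$. We do not know whether Theorem~\ref{thm:one-sided} remains true when $\xi_j\in\Dom(\bar\partial)$ and the curvature bound is assumed only as a quadratic form inequality on bounded tensors.

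\subsection{Stability of the splitting}
Corollary~\ref{cor:stab} controls the distance from an almost extremal element to the affine functions. We have not studied the best rate at which the law of the rotated tuple approaches that of a free product with a semicircular variable. For isotropic tuples, a related stability problem is treated with free Stein kernels by C\'ebron, Fathi and Mai \cite{CeFM}.

\end{document}
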